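# On duality with linear constraints beyond linear fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seshan's dual of a linear fractional program retains the primal objective and has linear constraints. We ask which other objectives have such a dual. Let the objective be the positive root of a polynomial of degree $d$ whose coefficients are affine in the variables and change sign once, the first and last being nonzero. Over a polytope we obtain a dual with linear constraints and $d$ multiplier vectors, whose objective is the largest value of the primal objective at $d$ points. Consequently one system of linear inequalities, of polynomial size, yields all the optimal solutions, although the optimal value may be irrational. We then study duals which use a fixed number of copies of the constraints and admit every primal solution. For the above objective $d$ copies are necessary if the coefficients are linearly independent and the domain has interior. A smooth pseudoconcave function without critical points has such duals on all polytopes in its open convex domain exactly when its level sets lie in hyperplanes which run along an algebraic curve.

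**Keywords.** Duality; linear fractional programming; pseudolinear programming; Bezoutian; internal rate of return.

## 1. Introduction

Charnes and Cooper [4] reduced a linear fractional program to one linear program, and Dinkelbach [7] treated it through a parametric one. Sharma and Swarup [14] and Seshan [13] gave duals in which the objective is unchanged and the constraints are linear. Seshan deduced optimality conditions which are linear jointly in the solution and the multipliers. This paper asks how much of this depends on the objective being a ratio.

The known extensions give up linearity. Mond and Weir [11] retain a general pseudoconcave objective in the dual, but their constraints contain its gradient. Crouzeix, Ferland and Schaible [6] obtain for several ratios a dual which is another problem with several ratios. For pseudolinear objectives, whose level sets are flat (see Chew and Choo [5]), Kortanek and Evans [10] give a linear program, but its cost vector is the gradient at the unknown solution. A standard example is the internal rate of return, which is maximised by bisection over a sequence of feasibility problems [2]. Chandrasekaran and Tamir [3] showed how to compute algebraic optimal values exactly in related problems. We know of no earlier exact formulation of the rate of return problem as a single linear program of polynomial size.

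A ratio $N(x)/D(x)$ is the root of $N(x)-tD(x)$. Our starting point is that Seshan's constraints are formed from the Bezoutian of two such polynomials. In §2 the Bezoutian in degree $d$ gives the duality theorems and a single linear system for the optimal solutions. Bezoutians are classical [9] and have been used to linearise polynomial eigenvalue problems [12]. The description of best elements by a skew-symmetric bilinear form appears in Fishburn's utility theory [8].

In §3 we prove that the number of multiplier vectors cannot be reduced, and we determine the smooth pseudoconcave objectives without critical points which have a dual of this kind. Some remarks and a numerical example follow. The last section explains why the Charnes and Cooper dual has no such extension.

## 2. Dual of a program whose objective is a root of a polynomial

Write $\hat x=(x,1)$ for $x\in R^n$, and let $\tau$ be the last coordinate on $R^{n+1}$. Affine functions of $x$ are identified with linear functions of $\hat x$. For a nonempty polytope $S$ put
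$$C(S)=\{\theta\hat x:\theta\ge0,\ x\in S\},\qquad S^\circ=\{\eta \text{ affine}:\eta\le0\text{ on }S\}.$$
A function $f$ is extended to such cones by $f(\theta\hat x)=f(x)$ for $\theta>0$.

If $S=\{x:Ax\le b,\ x\ge0\}$, where $A$ is an $(m\times n)$ matrix, then
$$C(S)=\{(z,\tau)\ge0:Az\le\tau b\}.$$
By linear programming duality, $c^Tx+a$ belongs to $S^\circ$ if and only if
$$c\le A^Tv,\qquad a+b^Tv\le0\qquad\text{for some }v\ge0. \tag{1}$$

Let $X$ be a polytope in the nonnegative orthant, let $\ell_0,\dots,\ell_d$ be affine functions, and put $p(x,t)=\sum_{i=0}^d\ell_i(x)t^i$. Assume that for every $x\in X$
$$p(x,t)=(f(x)-t)\sum_{j=0}^{d-1}q_j(x)t^j,\qquad f(x)>0,\quad q_j(x)>0. \tag{H}$$
Thus $f(x)$ is the only positive root. It is simple, hence continuous in $x$, and $p(x,t)$ has the sign of $f(x)-t$ for $t>0$.

Assumption (H) holds if $\ell_0(x)>0>\ell_d(x)$ and the sequence $\ell_i(x)$ changes sign once. Indeed, there is then a positive root $\lambda$, and
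$$q_j=\sum_{i\le j}\ell_i\lambda^{i-j-1}=-\sum_{i>j}\ell_i\lambda^{i-j-1}.$$
One of these two expressions consists of nonnegative terms, not all zero.

The primal problem is

**(P)** Maximise $f(x)$ subject to $x\in S=\{x:Ax\le b,\ x\ge0\}$,

where $S$ is nonempty and contained in $X$.

Define bilinear forms $B_{jk}$ on $R^{n+1}$ by
$$\frac{p(x,s)p(u,t)-p(x,t)p(u,s)}{s-t}=\sum_{j,k=0}^{d-1}B_{jk}(x,u)s^jt^k. \tag{2}$$
Explicitly, with $\ell_i=0$ for $i>d$,
$$B_{jk}(x,u)=\sum_{i=0}^{\min(j,k)}\big[\ell_{j+k+1-i}(x)\ell_i(u)-\ell_i(x)\ell_{j+k+1-i}(u)\big].$$
In particular $B_{jk}(x,u)=-B_{kj}(u,x)$. For $u\in X$, putting $t=f(u)$ in (2) gives
$$\sum_kB_{jk}(\,\cdot\,,u)f(u)^k=q_j(u)\,p(\,\cdot\,,f(u)). \tag{3}$$

The dual problem, in the variables $U_0,\dots,U_{d-1}\in C(X)$, is

**(D)** Minimise $g(U)=\max\{f(U_k):U_k\ne0\}$ subject to
$$\eta_j:=\sum_kB_{jk}(\,\cdot\,,U_k)\in S^\circ\qquad(j=0,\dots,d-1), \tag{4}$$
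$$\sum_k\tau(U_k)=1. \tag{5}$$

By (1), condition (4) is a system of linear inequalities in the $U_k$ and $d$ multiplier vectors $v_j\in R^m$. For $p=N-tD$ we have $U_0=\hat u$, $g=f(u)$ and $\eta_0=D(u)N-N(u)D$. These inequalities are then exactly constraints (2) and (3) of [13].

**Theorem 1 (Weak duality).** *If $x$ is feasible for (P) and $U$ is feasible for (D), then $f(x)\le g(U)$.*

*Proof.* Let $\lambda=f(x)$. By (4), skew-symmetry and (3),
$$0\le-\sum_j\lambda^j\eta_j(x)=\sum_k\sum_jB_{kj}(U_k,x)\lambda^j=\sum_kq_k(x)\,p(U_k,\lambda). \tag{6}$$
The $q_k(x)$ are positive, and by (5) the $U_k$ are not all zero. Hence $p(U_k,\lambda)\ge0$ for some nonzero $U_k$, that is, $f(U_k)\ge\lambda$. ∎

**Theorem 2 (Direct duality).** *Let $x$ solve (P), and put $\lambda=f(x)$ and $\sigma=\sum_{k<d}\lambda^k$. Then $U_k=\lambda^k\hat x/\sigma$ solves (D), and $g(U)=f(x)$.*

*Proof.* Optimality gives $p(\,\cdot\,,\lambda)\in S^\circ$. By (3), $\eta_j=q_j(x)p(\,\cdot\,,\lambda)/\sigma$, so (4) holds. Clearly (5) holds and $g(U)=\lambda$. By Theorem 1, $U$ is optimal. ∎

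**Theorem 3 (Converse duality).** *If $U$ solves (D), then some $x$ solves (P) with $f(x)=g(U)$.*

*Proof.* Since $S$ is compact, (P) has a solution $x$. By Theorem 2 the minimum in (D) is $f(x)$. ∎

**Theorem 4 (Reduction to one linear system).** *A point $x$ solves (P) if and only if $\hat x=\sum_kU_k$ for a solution of the linear system*

**(L)** $\quad$ (4), (5) *and* $U_k\in C(S)$ *for* $k=0,\dots,d-1$.

*Proof.* Necessity follows from Theorem 2. Conversely, let $U$ satisfy (L), and apply (6) at an optimal solution of (P), with value $\lambda$. Since $U_k\in C(S)$, every $p(U_k,\lambda)$ is nonpositive. By (6) they all vanish. Hence $\sum_kU_k=\hat x$ with $x\in S$ and $p(x,\lambda)=0$, so $f(x)=\lambda$. ∎

*Note 1.* System (L) has $d(m+n+1)$ nonnegative variables and $d(m+n+1)+1$ further constraints. Its coefficients are constants, entries of $A$ and $b$, and quadratic expressions in the coefficients of the $\ell_i$. It does not involve $X$, so Theorem 4 needs (H) only on $S$.

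## 3. Objectives which have a dual with linear constraints

The data $A,b$ enter (D) and (L) only through conditions $\xi\in C(S)$ and $\eta\in S^\circ$. The same is true of the dual, the second dual and the optimality conditions in [13]. We call each such condition a *block*.

*Definition.* Let $f$ be a continuous function on a polytope $X$. Let $K$ be a polyhedron of tuples
$$z=(U_1,\dots,U_r;\ \xi_1,\dots,\xi_{k'};\ \eta_1,\dots,\eta_{k''})$$
on which $U_i\in C(X)$ and $\sum_i\tau(U_i)=1$. Call $z\in K$ *feasible for $S$* if all $\xi_j\in C(S)$ and all $\eta_j\in S^\circ$. Its *value* is $\max\{f(U_i):U_i\ne0\}$.

We call $K$ a *linear duality scheme for $f$ on $X$*, with $k=k'+k''$ blocks, if the following hold for every nonempty polytope $S\subset X$.

(i) Every feasible tuple has value at least $\max_Sf$.

(ii) If $x$ maximises $f$ on $S$, there is a feasible tuple in which every $U_i$ is a nonnegative multiple of $\hat x$.

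The polyhedron $K$ may be arbitrarily complicated, but it does not depend on $S$. Auxiliary variables add no generality, since they can be projected out. Problem (D) is a scheme with $d$ blocks.

**Lemma 1.** *If $f$ has a scheme with $k$ blocks on $X$, there are finitely many polynomials in $(x,y)$, each of degree at most $k$ in $y$, whose signs decide whether $f(x)\ge f(y)$ for $x,y\in X$.*

*Proof.* Take $S=[x,y]$. By (i) and (ii), $f(x)\ge f(y)$ if and only if the linear system
$$(\theta_i\hat x;\ \rho_j\hat x+\rho_j'\hat y;\ \eta_j)\in K,\qquad\eta_j(x)\le0,\quad\eta_j(y)\le0,\qquad\theta,\rho,\rho'\ge0$$
has a solution $(\theta,\rho,\rho',\eta)$. By Farkas' lemma and Cramer's rule, solvability depends only on the signs of the minors of the augmented matrix. Its entries are affine in $(x,y)$, and $y$ occurs only in $k'$ columns and $k''$ rows. So each minor has degree at most $k$ in $y$. ∎

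**Theorem 5 (Least number of blocks).** *In the setting of §2, suppose that $X$ has interior points and $\ell_0,\dots,\ell_d$ are linearly independent. Then every linear duality scheme for $f$ on $X$ has at least $d$ blocks.*

*Proof.* The resultant of two general polynomials of degree $d$ is irreducible and homogeneous of degree $d$ in the coefficients of each [9, chapter 12]. The $\ell_i$ form part of a coordinate system on $R^{n+1}$. Hence the resultant $\mathrm{Res}(x,y)$ of $p(x,\cdot)$ and $p(y,\cdot)$ is irreducible and has degree $d$ in $y$.

The affine function $p(\,\cdot\,,f(x))$ is nonzero and vanishes at $x$, so implicit differentiation gives $\nabla f(x)\ne0$. Thus $f(x)=f(y)$ defines a smooth hypersurface in the interior of $X\times X$. The resultant vanishes on it, and the truth of $f(x)\ge f(y)$ changes across it.

It follows that the product of the nonzero polynomials in Lemma 1 vanishes on this hypersurface. Coprime polynomials cannot both vanish on a hypersurface. So $\mathrm{Res}$ divides the product, and hence one of its factors. Therefore $d\le k$. ∎

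For the rest of this section, $\Omega\subset R^n$ is open and convex, and $f$ is $C^\infty$ on $\Omega$ with $\nabla f\ne0$. Put $\gamma_x(y)=\nabla f(x)^T(y-x)$. We assume that $f$ is pseudoconcave, that is, $\gamma_x(y)\le0$ implies $f(y)\le f(x)$. Since $f$ has no local maximum, $\gamma_x(y)<0$ then implies $f(y)<f(x)$.

**Lemma 2.** *If $f$ has a scheme on a polytope $X\subset\Omega$, then at each interior point $x_0$ of $X$ the Hessian of $f$ vanishes on the hyperplane orthogonal to $\nabla f(x_0)$.*

*Proof.* Suppose not. We shall find two polygons for which extrapolation of the dual solutions contradicts (i).

By pseudoconcavity the Hessian is negative in some tangent direction. Work near $x_0$ in the plane through $x_0$ spanned by that direction, taken as horizontal, and by $\nabla f(x_0)$, taken as upward. The level curve $\Gamma$ through $x_0$ is locally the graph of a strictly convex function.

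A *flag* is a pair $(y,h)$, where $h$ is an affine function on the plane with vertical derivative 1 and $h(y)=0$. Two flags $(y,h)$ and $(y',h')$ are *opposed* if $h(y')>0$ and $h'(y)>0$. The *tangent flag* at $c$ consists of $c$ and the normalised $\gamma_c$. Tangent flags at distinct points of $\Gamma$ are opposed. A nonvertical edge gives two flags, one at each end.

A *roof* is a list of points
$$y_0^-,\dots,y_i^-,\ c,\ y_i^+,\dots,y_0^+$$
in the interior of $X$, ordered from left to right, such that the successive edges have strictly decreasing slopes and all $\gamma_c(y_j^\pm)<0$. The apex $c$ maximises $f$ on the convex hull of the roof. We give $y_j^\pm$ the *rank* $j$ and the apex the rank $i+1$. Being a roof and being opposed are open conditions.

*Step 1: a tree of roofs.* Suppose we have a roof, or just an apex, and an open set $W$ of flags containing the tangent flag at $c$. Let $e$ be the tangent vector at $c$ with horizontal component 1. Insert next to $c$ the two points
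$$c\pm\delta e-(0,\delta^2).$$
For small $\delta>0$ the result is a roof, and the flags of its two top edges lie in $W$.

Let $k$ be the number of blocks. We build a tree of depth $2k+1$ in which each inner node has $M$ children, with $M$ fixed in Step 2. Each node carries a roof with apex on $\Gamma$. It also carries an open set $W$ containing the tangent flag at the apex and the flags of the top edges. At the root take a roof of three points, and let $W$ be the set of all flags.

To form the children of a node, move its apex along $\Gamma$ to $M$ distinct positions, so close that these properties persist. Choose pairwise opposed open neighbourhoods of the $M$ new tangent flags, all inside $W$. Perform the insertion for each, using its neighbourhood. Take $\delta$ so small that the edges replacing the former top edges still have their flags in $W$. When the tree is complete, perturb the apexes of the leaves slightly so that their values of $f$ are all different.

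The convex hulls of the roofs at the leaves are polygons whose faces correspond by position. Consider two leaves whose last common ancestor has depth $i$. Edges with both ends of rank at most $i$, including the base, are common to the two polygons. Corresponding edges with both ends of rank at least $i+1$ have opposed flags. Write each edge inequality as $h\le0$, and denote corresponding objects by primes. Then
$$h(y')\ge0,\qquad h'(y)\ge0 \tag{7}$$
for every edge $h$ and each of its ends $y$, except possibly for the two edges joining ranks $i$ and $i+1$.

*Step 2: choice of two leaves.* For each leaf, with polygon $S$ and apex $c$, choose by (ii) a feasible tuple $z$ with $U_l=\theta_l\hat c$. The *carrier* of $\xi_j$ is the smallest face of $S$ whose cone contains it, and is empty if $\xi_j=0$. The carrier of $\eta_j$ is the face of $S$ on which it vanishes.

Colour the leaf by three items:

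- the face of $K$ having $z$ in its relative interior;
- the set $\{l:\theta_l=0\}$;
- the positions of the $k$ carriers.

The number of possible colours does not depend on $M$. Take $M$ larger than this number. Working towards the root, give each inner node a colour shared by two of its children. Then for every $i\in\{0,\dots,2k\}$ there are two leaves with the colour of the root whose last common ancestor has depth $i$.

A nonempty carrier lies in at most two edges. So we may choose $i$ such that, for this colour, no nonempty carrier lies in an edge joining ranks $i$ and $i+1$. Let $S,c,z$ and $S',c',z'$ belong to the two resulting leaves, with $f(c)>f(c')$.

*Step 3: extrapolation.* For small $\varepsilon>0$ the tuple $z''=z'+\varepsilon(z'-z)$ lies in $K$, because $z$ and $z'$ are relatively interior to the same face. We check that it is feasible for $S'$. Only the inequalities active at $z'$ need attention.

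If $\xi_j'=0$, then $\xi_j=0$ and $\xi_j''=0$. Otherwise let $h'$ be an edge with $h'(\xi_j')=0$. Then $\xi_j$ lies in the cone over the corresponding edge, so $h'(\xi_j)\ge0$ by (7). Hence $h'(\xi_j'')\le0$. The two polygons lie in the same plane, so $\xi_j''\in C(S')$.

Next let $y'$ be a vertex with $\eta_j'(y')=0$. On the plane, $\eta_j$ is a nonnegative combination of the edge functions which vanish on its carrier, and this carrier contains $y$. By (7), $\eta_j(y')\ge0$, so $\eta_j''(y')\le0$. Thus $\eta_j''\in S'^\circ$.

Finally, $f(c)>f(c')$ gives $\gamma_{c'}(c)>0$. If $U_l''\ne0$, then $\theta_l>0$, and
$$\gamma_{c'}(U_l'')=-\varepsilon\theta_l\gamma_{c'}(c)<0.$$
So $z''$ has value less than $f(c')$, contrary to (i). ∎

We shall use two facts about Nash maps, that is, semialgebraic $C^\infty$ maps. They are analytic [1, Proposition 8.1.8]. Also, by the Artin–Mazur theorem [1, Theorem 8.4.4], a Nash map on $(0,1)$ is a polynomial function of $(t,w(t))$, where $w$ is a Nash map whose graph is an open subset of a nonsingular real algebraic curve.

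**Theorem 6 (Characterisation).** *Let $f$ be $C^\infty$ and pseudoconcave on the open convex set $\Omega$, with $\nabla f\ne0$. The following are equivalent.*

(a) *$f$ has a linear duality scheme on every polytope $X\subset\Omega$.*

(b) *On every polytope $X\subset\Omega$ there is a scheme with $r=1$ in which, for each $S$, the feasible values of $U_1$ are exactly the $\hat x$ with $x$ optimal on $S$.*

(c) *Every level set of $f$ is the intersection of $\Omega$ with a hyperplane, and these hyperplanes lie on an algebraic curve in the dual projective space.*

*Proof.* Clearly (b) implies (a).

*Preliminaries.* Under (a), Lemma 2 shows that the unit normal is locally constant along each level set. The points of $\Omega\cap\{\gamma_x=0\}$ at which $f$ and the unit normal agree with their values at $x$ therefore form a relatively open and closed set. So $f$ is constant on $\Omega\cap\{\gamma_x=0\}$. This also holds under (c).

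In either case, on each segment $f$ is constant or has nowhere vanishing derivative. Hence
$$\operatorname{sign}(f(y)-f(x))=\operatorname{sign}\gamma_x(y). \tag{8}$$

Take $y_0,y_1\in\Omega$ with $f(y_0)<f(y_1)$, and put $y_t=y_0+t(y_1-y_0)$. For $0<t<1$ let $\pi_t$ be the positive multiple of $\gamma_{y_t}$ with $\pi_t(y_s)=s-t$. The smooth arc $t\mapsto\pi_t$ lists the level hyperplanes between $f(y_0)$ and $f(y_1)$.

*(a) implies (c).* Apply Lemma 1 on a polytope containing $[y_0,y_1]$ in its interior. The relation $f(x)=f(y)$ is semialgebraic there, so $t\mapsto\pi_t$ is Nash. Being analytic and semialgebraic, the arc has an irreducible curve as its Zariski closure. Any two such arcs of hyperplanes are contained in a third, so one curve contains them all. Together with (8), this proves (c).

*(c) implies (b).* Given $X$, choose $y_0,y_1$ with $f(y_0)<f<f(y_1)$ on $X$. Define the smooth function $\phi$ near $X$ by $f(x)=f(y_{\phi(x)})$. The arc $\pi$ is a connected subset of a real algebraic curve, hence semialgebraic. Since $t=-\pi_t(y_0)$, the map $t\mapsto\pi_t$ is Nash.

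Because $\pi_{\phi(x)}(x)=0$, we can write
$$\pi_s(x)=(\phi(x)-s)\,q(x,s),\qquad q(x,s)=-\frac{\pi_s(x)-\pi_t(x)}{s-t}\bigg|_{t=\phi(x)}, \tag{9}$$
with $q$ continuous. By (8), $q>0$ for $s\ne\phi(x)$. Differentiating (9) in $x$ where $s=\phi(x)$ gives $\nabla\pi_s=q\nabla\phi$. So $q$ is nonzero, and hence positive, there too.

We next find a substitute for the Bezoutian. Take $w$ from the Artin–Mazur theorem applied to $\pi$, and let $G$ be a vector of generators of the ideal of the nonsingular curve. Let $\mathcal R$ be the ring of polynomial expressions in $s,w(s),t,w(t)$. Expanding the identity $G(s,w(s))-G(t,w(t))=0$ gives
$$(s-t)J_0+J\,(w(s)-w(t))=0,$$
where $J_0$ and $J$ have entries in $\mathcal R$, and $J=\partial G/\partial w$ for $s=t$.

Along the graph, the kernel of the Jacobian of $G$ is spanned by $(1,w')$. So $J$ has full column rank for $s=t$, and
$$\kappa_0=\det(J^TJ)+(s-t)^2$$
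is positive everywhere. Multiplying the expansion by $\operatorname{adj}(J^TJ)J^T$ shows that $\kappa_0(w(s)-w(t))$ has entries in $(s-t)\mathcal R$. The same is then true of $\kappa_0(\pi_s-\pi_t)$.

Put $\kappa(s,t)=\kappa_0(s,t)\kappa_0(t,s)$ and
$$E(x,y)=\kappa(\phi(x),\phi(y))\,q(y,\phi(x))>0\qquad(x,y\in X).$$
By (9) and the divisibility just proved, $E(x,y)=\mu(x)^T\nu(y)$ for continuous maps $\mu,\nu$ into a finite-dimensional space. Also by (9),
$$E(x,y)\,\pi_{\phi(y)}(x)+E(y,x)\,\pi_{\phi(x)}(y)=0. \tag{10}$$

The open convex set $\{e:e^T\nu(y)>0\text{ for all }y\in X\}$ contains the compact set $\mu(X)$. So it contains finitely many points $e_j$ whose convex hull contains $\mu(X)$. Write $\mu(x)=\sum_j\alpha_j(x)e_j$ as a convex combination, and put $\beta_j(y)=e_j^T\nu(y)>0$. Then $E(x,y)=\sum_j\alpha_j(x)\beta_j(y)$.

Let $Z$ be the linear span of the tuples
$$\zeta(x)=\big(\alpha_j(x)\hat x;\ \beta_j(x)\pi_{\phi(x)}\big)_j,\qquad x\in X.$$
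By (10) and linearity, every $(\xi;\eta)\in Z$ and every $x\in X$ satisfy
$$\sum_j\alpha_j(x)\eta_j(x)+\sum_j\beta_j(x)\pi_{\phi(x)}(\xi_j)=0. \tag{11}$$
Let $K$ consist of the tuples $(\hat u;\xi;\eta)$ with $(\xi;\eta)\in Z$, $u\in X$ and $\hat u=\sum_j\xi_j$.

Let $x$ be optimal on $S$. Then $\pi_{\phi(x)}\in S^\circ$, so $(\hat x;\zeta(x))$ is feasible. For any feasible tuple, all the terms in (11) are nonpositive, and hence zero. Thus $u\in S$ and $\pi_{\phi(x)}(u)=0$, so $u$ is optimal. This proves (b). ∎

## 4. Some remarks

*Remark 1.* Suppose that a plan $x\in S$ produces affine cash flows $c_0(x),\dots,c_d(x)$ in successive periods, with $c_0<0<c_d$ and all outlays preceding all returns. With $\ell_i=c_{d-i}$, assumption (H) holds and $f-1$ is the internal rate of return. By Theorem 4, the plans with the greatest rate of return are found exactly from one linear system, without a search over the rate.

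*Remark 2.* Assumption (H) is what keeps the number of blocks small. Suppose only that, for $x\in\Omega$, the polynomial $p(x,\cdot)$ has exactly one root $f(x)$ in a fixed open interval, that this root is simple, and that $f$ is not constant. Then $f$ is smooth and pseudolinear, has no critical points, and satisfies (c). So Theorem 6 still gives a scheme, with a number of blocks depending only on $f$ and $X$.

*Remark 3.* Both parts of (c) exclude natural objectives. On the positive quadrant, $-x_1^2-x_2^2$ has curved level sets. The positive root $t$ of $x_1t+x_2t^{\sqrt2}=1$ has straight level sets, but they do not run along an algebraic curve.

*Remark 4.* Theorems 5 and 6 concern schemes which satisfy (ii) and whose number of blocks is independent of $S$. Nothing is asserted about formulations in which that number grows with $m$.

## 5. Numerical example

We use the constraints and the two affine functions of the example in [13]:
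$$2x_1+5x_2+x_3\le2,\qquad x_1+2x_2+3x_3\le3,\qquad x\ge0,$$
$$N=3x_1+3x_2+2x_3+1,\qquad D=2x_1+x_2+x_3+1.$$

*Primal problem.* Take $p=N-tD-t^2$, so that
$$f=\tfrac12\big(\sqrt{D^2+4N}-D\big).$$

*Dual constraints.* Write $N_k,D_k,\tau_k$ for the values of $N,D,\tau$ at $U_k$. Then (4) requires that
$$\eta_0=(D_0+\tau_1)N-N_0D-N_1,\qquad\eta_1=\tau_0N-\tau_1D+D_1-N_0$$
belong to $S^\circ$. For $U_0=U_1=(3/10,\,0,\,2/5,\,1/2)$ we get
$$\eta_0=\tfrac15(8x_1+19x_2+9x_3-12),\qquad\eta_1=\tfrac1{10}(5x_1+10x_2+5x_3-7).$$
These satisfy (1) with $v_0=(3/5,\,2/5)$ and $v_1=(1/5,\,1/10)$ respectively. Also (5) holds and $U_0,U_1\in C(S)$, so this is a rational solution of (L).

By Theorem 4, $x=(3/5,\,0,\,4/5)$ is optimal. The common optimal value of (P) and (D) is $(\sqrt{665}-15)/10$.

## 6. A note on the Charnes and Cooper dual

Dinkelbach's approach gives (P) the parametric dual

Minimise $\lambda$ subject to $\lambda>0$ and $p(\,\cdot\,,\lambda)\in S^\circ$.

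For $d=1$ its constraints are linear, and Seshan [13] identified it with the Charnes and Cooper dual.

For $d\ge2$ there can be no general replacement by a linear program with rational coefficients and the same optimal value. Such a program has a rational optimal value, whereas the example of §5 has integer data and an irrational one. Seshan's form of the dual avoids this obstacle because it retains $f$: the constraints stay linear and rational, and the irrational number arises only when $f$ is evaluated.
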